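# A WORST-CASE EXPONENTIAL LOWER BOUND FOR BILINEAR AND SEMIDEFINITE CUTS IN CONVEX QUADRATIC MAXIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give explicit convex quadratic maximization problems, with $n$ variables and at most $n^3$ linear constraints, that require $2^{n^{\Omega(1)}}$ cuts to certify optimality within ten percent. The bound applies to cuts validated by Tui's construction, by Konno's bilinear program, by the doubly nonnegative relaxation, or by a moment relaxation of degree at most a small constant times $\log n$. It remains true when binary branching on arbitrary hyperplanes is allowed. Cuts and branchings must be linear in the original variables, but their coefficients are unrestricted. The same theorem shows that dag-like Lovász–Schrijver refutations of the binary pigeonhole principle, with or without the semidefinite rule, have $2^{n^{\Omega(1)}}$ lines.

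## 1. Introduction

Cutting plane methods for maximizing a convex function over a polytope began with Tui [19]. For a quadratic objective, Konno [9] obtained deeper cuts from an equivalent bilinear program, together with a procedure that deepens them repeatedly. His thesis was that cuts which make full use of the quadratic structure can solve large problems efficiently. Qu, Zeng and Lou [17] and Qu, Sun and Xu [16] have recently pursued this idea with cuts validated by the doubly nonnegative relaxation, and have reported very good numerical results.

We will show that no method of this kind is efficient in the worst case. On an explicit family of problems, every such method needs $2^{n^{\Omega(1)}}$ cuts to certify optimality within ten percent. The cuts may be chosen in the best possible way, may have arbitrary real coefficients, and may be validated with the help of all earlier cuts. We also allow binary branching on arbitrary hyperplanes, and moment relaxations of degree up to a small constant times $\log n$. New variables may not be introduced. No assumption from complexity theory is used.

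Convex maximization contains 0-1 programming [18], and our theorem includes a lower bound for the cuts of Lovász and Schrijver [10]. Exponential lower bounds are known for Chvátal–Gomory cuts [14], for branch-and-cut with lift-and-project cuts [3], and for branching on general integer disjunctions with linear programming bounds [5]. For the full Lovász–Schrijver systems LS and LS$_+$, they are known for static and tree-like proofs [6], [13]. Those models do not allow a derived inequality to be reused freely, as Konno's procedure does. A superpolynomial bound for unrestricted (dag-like) proofs has been a long-standing problem (see [15], [6], [12]), and to our knowledge none was known even for LS. Theorem 4.3 gives one for LS$_+$.

We will first express all these methods as enumeration trees, and then count the 0-1 points that a tree can dispose of. The count follows the bottleneck method of Haken and Cook [7], in the form developed by Sokolov [20] and applied to the binary pigeonhole principle by Beame and Whitmeyer [2]. That principle was first shown to be hard for Chvátal–Gomory cuts by Hrubeš and Pudlák [8]. Branching is handled by a version of the binary search argument of Gläser and Pfetsch [5].

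The new difficulty is that one semidefinite cut depends nonlinearly on a great many earlier cuts. We will overcome it by testing the cut on a small product set of 0-1 points. Such sets occur inside every dense set, and on them hypercontractivity singles out one earlier inequality which is violated often.

## 2. Certified Cuts and the Associated Enumeration Tree

Let $w$ and $M$ be positive integers and let $\rho$ be a real number with

$$2^w<M\le 4^w,\qquad 1\le\rho\le w/9. \tag{2.1}$$

The variables form an $M\times w$ matrix $z$ with rows $z_1,\dots,z_M$, so that there are $n=Mw$ of them. For $h\in\{0,1\}^w$ put

$$\operatorname{dist}(z_i,h)=\sum_{b:\,h_b=0}z_{ib}+\sum_{b:\,h_b=1}(1-z_{ib}).$$

This is an affine function of $z$. We will study the program

$$\begin{aligned}\max\ & f(z)=\sum_{i,b}(2z_{ib}-1)^2\\ \text{s.t.}\ & \operatorname{dist}(z_i,h)+\operatorname{dist}(z_j,h)\ge\rho,\qquad i<j,\quad h\in\{0,1\}^w,\\ &0\le z_{ib}\le 1 .\end{aligned}\tag{2.2}$$

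It has at most $n^3$ constraints, and the center of the cube satisfies all of them strictly. Denote its feasible region by $P$ and its optimal value by $f^*$. For $\rho=1$ the constraints are the clauses of the binary pigeonhole principle, which assert that $M$ strings of $w$ bits are all different.

**Lemma 2.1.** $f^*\le n-(M-2^w)\rho$.

*Proof.* Let $z\in P$. For each $h$, at most one row is at distance less than $\rho/2$ from $h$. Hence at least $M-2^w$ rows satisfy $\sum_b\min\{z_{ib},1-z_{ib}\}\ge\rho/2$. The assertion follows from

$$n-f(z)=4\sum_{i,b}z_{ib}(1-z_{ib})\ \ge\ 2\sum_{i,b}\min\{z_{ib},1-z_{ib}\}.\qquad\|$$

**Definition 2.1.** Let $K=\{z\mid g(z)\ge0,\ g\in G\}$, where $G$ is a finite set of affine functions containing the bounds $z_{ib}$ and $1-z_{ib}$. Let $D\ge2$ be an integer. A linear functional $L$ on the polynomials of degree at most $D$ is *admissible* for $K$ if $L(1)=1$ and

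$$L(q^2g_1\cdots g_j)\ge0 \tag{2.3}$$

for all $j\ge0$, all $g_1,\dots,g_j\in G$ and all polynomials $q$ with $2\deg q+j\le D$. The *bound of degree $D$*, written $U_D(K)$, is the supremum of $L(f)$ over admissible $L$.

Evaluation at a point of $K$ is admissible, so $U_D(K)\ge\max_Kf$. The bound $U_2$ is the doubly nonnegative bound of [16], [17]. By Farkas' lemma, $U_D(K)$ depends only on the set $K$, does not increase when $K$ shrinks, and equals $-\infty$ when $K$ is empty.

If $m$ is a monomial, then $m$ and $1-m$ are sums of products of at most $\deg m$ bounds. Thus $0\le L(m)\le1$ when $\deg m\le D$, and the admissible functionals form a compact set. It follows that $U_D(K)\le n$, with equality if and only if some admissible $L$ satisfies

$$L(z_{ib}-z_{ib}^2)=0\quad\text{for all } i,b. \tag{2.4}$$

**Definition 2.2.** A linear cut $c(z)\ge0$ is *$D$-certified for $K$ at level $\gamma$* if $U_D(K\cap\{c\le0\})\le\gamma$.

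The cuts of [16] and [17] are 2-certified by construction. Let us check that the classical cuts are also. The symmetric bilinear objective associated with $f$ is

$$\psi(z',z)=\sum_{i,b}(2z'_{ib}-1)(2z_{ib}-1).$$

Relative to a basis with basic solution $v$, write $z=v+\sum_{i=1}^n\lambda_i(z)v_i$. Here the $v_i$ are the edge directions and the $\lambda_i$ are the nonbasic variables, which are nonnegative on the current region $K$. The cuts of Tui and Konno have the form

$$c(z)=\sum_i\lambda_i(z)/\theta_i-1\ge0,\qquad 0<\theta_i\le\infty .$$

Let $E$ be the union of the segments (or rays) from $v$ to $v+\theta_iv_i$. Tui requires $f\le\gamma$ on $E$. Konno requires $\psi\le\gamma$ on $E\times K$. In his iterative improvement procedure the basis stays fixed, and $K$ is the region left by the preceding cut. The following fact is essentially Theorem 2 of [17].

**Theorem 2.2 [17].** Tui's cut, Konno's cut and each of its iterative improvements are 2-certified at level $\gamma$.

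*Proof.* Put $K^-=K\cap\{c\le0\}$. In every case $\psi\le\gamma$ on $E\times K^-$. For Tui's cut this holds because $f\le\gamma$ on $K^-$ by convexity, and $\psi(z',z)\le\max\{f(z'),f(z)\}$. Hence the affine functions

$$g_0(z)=\gamma-\psi(v,z),\qquad g_i(z)=\{\gamma-\psi(v+\theta_iv_i,z)\}/\theta_i$$

are nonnegative on $K^-$, where we take the limit if $\theta_i=\infty$. Since $\psi$ is affine in its first argument,

$$\gamma-f=(-c)\,g_0+\sum_i\lambda_ig_i .$$

Every factor on the right is affine and nonnegative on $K^-$. So $L(f)\le\gamma$ for every $L$ admissible for $K^-$. $\|$

**Definition 2.3.** An *enumeration tree* for (2.2) is a finite binary tree of the following kind. The root carries the inequalities of (2.2). The two children of an inner node carry the inequalities of that node together with $c\ge0$ and $c'\ge0$ respectively. Here $c$ and $c'$ are real affine functions such that every 0-1 point satisfies at least one of the two inequalities. The tree is *$D$-closed* if $U_D(K)<n$ for the region $K$ of every leaf.

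Taking $c'=-c$ gives branching on a hyperplane. The integer disjunctions of [1] are also included. A cut which is $D$-certified at a level below $n$ is a branching on a hyperplane in which one child is a leaf. We can now state the main result.

**Theorem 2.3.** There is an absolute constant $\delta>0$ with the following property. Let $w$ be sufficiently large, let (2.1) hold and let $2\le D\le\delta\log_2n$. Then every $D$-closed enumeration tree for (2.2) has at least $2^{n^\delta}$ leaves.

The proof will be completed in Section 4.

## 3. Boxes and Covered Sets of 0-1 Points

Put $d=\lfloor w/1600\rfloor$ and $u=800d$. We will write a 0-1 matrix $z$ as $(x,y)$, where $x$ consists of the first $u$ columns and $y$ of the remaining $w-u\ge u$ columns. Let $X$ and $Y$ be the sets of all such $x$ and $y$, and let $\mu$ denote the uniform probability measure on either set.

A *pair* is a two-element subset $e=\{i,j\}$ of $\{1,\dots,M\}$. Let $X_e$ be the set of $x\in X$ whose rows $i$ and $j$ differ in at most $u/4$ places. Define $Y_e\subset Y$ in the same way, with the same threshold $u/4$. By Hoeffding's inequality,

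$$\mu(X_e),\ \mu(Y_e)\ \le\ p:=\exp(-u/8)=\exp(-100d). \tag{3.1}$$

We will use the parameters

$$t=2^{14},\qquad k=\lfloor2^{d/20}\rfloor,\qquad\kappa=2k^2,\qquad\zeta=2^{-2^d},\qquad\ell=2^{30d+1}.$$

For large $w$, the number $\zeta|X|$ is a positive integer and

$$\rho\le u/4,\quad w\le3u,\quad\kappa<2^{d/8},\quad M^{2\kappa}\zeta\le2^{-k},\quad\ell p\le\tfrac12,\quad\kappa p<\tfrac12 . \tag{3.2}$$

The fourth inequality holds because $M^{2\kappa}\le2^{4w\kappa}$ and $4w\kappa+k\le2^d$. From now on we assume (3.2) and

$$2\le D\le d/384. \tag{3.3}$$

**Definition 3.1.** Divide the columns of $x$ into $d$ blocks of 800 columns. A *box* is a family of 0-1 matrices $\xi_b^a$ of size $M\times800$, where $1\le b\le d$ and $1\le a\le t$. They need not be distinct. The *points* of the box are

$$x(\tau)=(\xi_1^{\tau_1},\dots,\xi_d^{\tau_d})\in X,\qquad\tau\in\{1,\dots,t\}^d .$$

A box lies in a set if all its points do. Probabilities over $\tau$ are uniform. A pair $e$ is *heavy* for the box if

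$$\Pr_\tau[x(\tau)\in X_e]>2^{-d/4}.$$

The first lemma is the only place in the proof of Theorem 2.3 where the bound $U_D$ is used. It rests on Bonami's inequality [11, Chapter 9]: a polynomial $h$ of degree at most $r$ in independent uniform signs satisfies $\mathbb Eh^4\le9^r(\mathbb Eh^2)^2$.

**Lemma 3.1.** Let $K$ be defined by $G$, and suppose $U_D(K)<n$. Then for every box and every $y\in Y$ there is $g\in G$ with

$$\Pr_\tau[g(x(\tau),y)<0]\ \ge\ 2\cdot2^{-d/8}.$$

*Proof.* Define $L(q)=\mathbb E_\tau\,q(x(\tau),y)$. Since $f=n$ at every 0-1 point, $L(f)=n$, and so $L$ is not admissible. Hence some product $Q=q^2g_1\cdots g_j$ as in (2.3) has $L(Q)<0$. Necessarily $1\le j\le D$.

Encode each $\tau_b$ by 14 signs. Every entry of $x(\tau)$ depends on a single $\tau_b$. Therefore

$$h=Q(x(\tau),y)-L(Q)$$

is a polynomial of degree at most $14D$ in these signs, with mean zero. If $h$ vanishes identically, then $Q<0$ for all $\tau$. Otherwise the inequalities of Hölder and Bonami give

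$$(\mathbb E|h|)^2\ge\frac{(\mathbb Eh^2)^3}{\mathbb Eh^4}\ge9^{-14D}\,\mathbb Eh^2,$$

while the Cauchy–Schwarz inequality gives

$$\tfrac12\mathbb E|h|=\mathbb E\max\{-h,0\}\le(\mathbb Eh^2)^{1/2}\Pr[h<0]^{1/2}.$$

In both cases $\Pr[Q<0]\ge9^{-14D}/4$.

Wherever $Q<0$, one of $g_1,\dots,g_j$ is negative. So one of them is negative with probability at least $9^{-14D}/(4D)\ge2^{-47D}$. By (3.3) this is at least $2\cdot2^{-d/8}$. $\|$

We will next show that a dense set contains a box with few heavy pairs. The first part of the proof is the convexity argument of Erdős [4].

**Lemma 3.2.** Every $S\subset X$ with $\mu(S)\ge\zeta$ contains a box with at most $\ell$ heavy pairs.

*Proof.* Choose all the matrices $\xi_b^a$ independently and uniformly, and put $R=2^dt^d=2^{15d}$.

(i) We claim that the box lies in $S$ with probability at least $\mu(S)^{t^d}\ge2^{-R}$. This follows by induction on the number of blocks, the case of one block being clear. For a value $\xi$ of the last block, let $S_\xi$ be the corresponding section of $S$. Let $B'$ be the random box formed by the first $d-1$ blocks. By Jensen's inequality and the induction hypothesis, the probability in question is

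$$\mathbb E_{B'}\Big[\big(\Pr_\xi[B'\subset S_\xi]\big)^t\Big]\ge\Big(\mathbb E_\xi\Pr_{B'}[B'\subset S_\xi]\Big)^t\ge\Big(\mathbb E_\xi\big[\mu(S_\xi)^{t^{d-1}}\big]\Big)^t\ge\mu(S)^{t^d}.$$

(ii) We claim that a fixed pair $e=\{i,j\}$ is heavy with probability at most $1/(4M^2)$. Call $\xi_b^a$ *close* if its rows $i$ and $j$ differ in at most $800/3$ places. These $td$ events are independent, and each has probability at most $\exp(-44)$ by Hoeffding's inequality. The probability that more than $td/32$ of them occur is at most

$$2^{td}\exp(-44td/32)\le\exp(-td/2)=\exp(-8192d)\le\frac1{4M^2},$$

since $M^2\le2^{4w}\le2^{9600d}$.

Suppose that at most $td/32$ matrices are close. Let $J(\tau)$ be the number of blocks $b$ for which $\xi_b^{\tau_b}$ is close. It is a sum of independent indicators and has mean at most $d/32$. If $x(\tau)\in X_e$, then $(d-J)\,800/3\le u/4$, that is, $J\ge d/4$. Finally,

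$$\Pr_\tau[J\ge d/4]\le8^{-d/4}\,\mathbb E\,8^J\le8^{-d/4}\exp(7d/32)\le2^{-d/4}.$$

So $e$ is not heavy, which proves the claim.

(iii) Collect row $i$ of all the matrices $\xi_b^a$ into one string $\omega_i$. Whether $\{i,j\}$ is heavy depends only on $\omega_i+\omega_j$ modulo 2. Along the edges of a forest on $\{1,\dots,M\}$, these sums are independent and uniform. Hence the heavy pairs contain a forest with $R$ edges with probability at most

$$(M^2)^R(4M^2)^{-R}=4^{-R}.$$

This is less than the probability in (i). So some box lies in $S$ and has no such forest. Its heavy pairs involve fewer than $2R$ indices, and there are at most $2R^2=\ell$ of them. $\|$

**Definition 3.2.** Let $A\subset X$ and $B\subset Y$. A set $W\subset X\times Y$ is *covered on $(A,B)$* if for each $y\in B$ there is a set $F$ of at most $\kappa$ pairs such that

(i) $y\in Y_e$ for every $e\in F$,

(ii) every $x\in A$ with $(x,y)\in W$ belongs to $X_e$ for some $e\in F$.

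This property is preserved when $W$, $A$ or $B$ is replaced by a subset.

For an affine function $g$, let $[g<0]$ denote the set of 0-1 points at which $g$ is negative. If $g\ge0$ is a constraint of (2.2), then $[g<0]$ is covered on $(X,Y)$. Indeed, the bounds are never violated. A 0-1 point violating a constraint for the pair $e$ has its two rows at distance less than $\rho\le u/4$, and so lies in $X_e\times Y_e$. We may therefore take $F=\{e\}$ if $y\in Y_e$, and $F=\emptyset$ otherwise.

A *labelling* is a map $\sigma$ from the disjoint union of $X$ and $Y$ to a totally ordered set. We write $[\sigma<]$, $[\sigma=]$ and $[\sigma\le]$ for the sets of $(x,y)$ with $\sigma(x)<\sigma(y)$, $\sigma(x)=\sigma(y)$ and $\sigma(x)\le\sigma(y)$ respectively.

**Theorem 3.3.** Let $\sigma$ be a labelling, and let $K$ be defined by $G$ with $U_D(K)<n$. Suppose that each of the sets

$$[\sigma<]\qquad\text{and}\qquad[\sigma=]\cap[g<0],\quad g\in G, \tag{3.4}$$

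is covered on $(A,B)$. Then there are $A'\subset A$ and $B'\subset B$ with $\mu(A\setminus A')\le2^{-k}$ and $\mu(B\setminus B')\le2^{-k}$ such that $[\sigma\le]$ is covered on $(A',B')$.

Note that the loss does not depend on the number of inequalities in $G$.

*Proof.* *Step 1: choice of $A'$.* For every set $F$ of at most $\kappa$ pairs let

$$A_F=A\setminus\bigcup_{e\in F}X_e .$$

If $\mu(A_F)<\zeta$, put $S_F=A_F$ and $H_F=\emptyset$. Otherwise let $S_F$ consist of $\zeta|X|$ points of $A_F$ with the smallest labels, ties being broken arbitrarily. In this case use Lemma 3.2 to fix a box in $S_F$, and let $H_F$ be its set of heavy pairs.

In either case $|H_F|\le\ell$. Also $H_F\cap F=\emptyset$, because $S_F$ does not meet $X_e$ for $e\in F$. Put

$$A'=A\setminus\bigcup_FS_F .$$

There are at most $M^{2\kappa}$ sets $F$, so $\mu(A\setminus A')\le2^{-k}$ by (3.2).

*Step 2: a property of the lists $H_F$.* Let $y\in B$, and suppose that some $x\in A'\cap A_F$ has $\sigma(x)\le\sigma(y)$. We will show that $y\in Y_e$ for some $e\in H_F$.

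Since $x\in A_F\setminus S_F$, a box was fixed in $S_F$, and all its points satisfy

$$\sigma(x(\tau))\le\sigma(x)\le\sigma(y).$$

Take $g$ from Lemma 3.1 for this box and this $y$. Every point $(x(\tau),y)$ at which $g<0$ lies in $[\sigma<]$ or in $[\sigma=]\cap[g<0]$. So one of these two sets contains $(x(\tau),y)$ with probability at least $2^{-d/8}$.

That set is covered on $(A,B)$, and the box lies in $A$. Hence there is a pair $e$ with $y\in Y_e$ and

$$\Pr_\tau[x(\tau)\in X_e]\ge2^{-d/8}/\kappa>2^{-d/4}.$$

This pair is heavy, as was to be shown.

*Step 3: choice of $B'$.* For $V\subset\{1,\dots,M\}$ and $y\in Y$, let $F(V,y)$ be the set of pairs $e\subset V$ with $y\in Y_e$. It depends only on the rows of $y$ indexed by $V$, and it has at most $\kappa$ elements if $|V|\le2k$.

For $j\le k$, call $(e_1,\dots,e_j)$ a *chain for $y$* if, with $V_0=\emptyset$ and $V_i=e_1\cup\dots\cup e_i$,

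$$e_i\in H_{F(V_{i-1},y)}\quad\text{and}\quad y\in Y_{e_i},\qquad i=1,\dots,j .$$

In a chain we have $e_i\not\subset V_{i-1}$. Otherwise $e_i$ would belong to both $F$ and $H_F$ for $F=F(V_{i-1},y)$.

Let $Z_j(y)$ be the number of chains of length $j$, and let $y$ be uniform on $Y$. Fix $(e_1,\dots,e_{j-1})$ and condition on the rows of $y$ in $V_{j-1}$. These rows determine whether the sequence is a chain, and they determine the list $H_{F(V_{j-1},y)}$. Each pair $e$ in that list which is not contained in $V_{j-1}$ has a row that is still uniform. So $y\in Y_e$ has conditional probability at most $p$. Summing over the fixed sequence gives

$$\mathbb EZ_j\le\ell p\,\mathbb EZ_{j-1}\le\tfrac12\,\mathbb EZ_{j-1}.$$

Since $Z_0=1$, we obtain $\mathbb EZ_k\le2^{-k}$. Let $B'$ be the set of $y\in B$ with $Z_k(y)=0$. Then $\mu(B\setminus B')\le2^{-k}$.

*Step 4: the covering.* Let $y\in B'$ and take a longest chain for $y$. Its length $j$ is less than $k$. Put $F=F(V_j,y)$. Then $|F|\le\kappa$, and condition (i) of Definition 3.2 holds. The chain cannot be extended, so no $e\in H_F$ has $y\in Y_e$. By Step 2, no $x\in A'\cap A_F$ has $\sigma(x)\le\sigma(y)$. This is condition (ii). $\|$

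## 4. Size of the Tree and the Consequences for Cutting Plane Algorithms

We will now extend Theorem 3.3 from a leaf to a whole subtree. The digit-by-digit treatment of the smaller branch adapts the idea of [5]. Put $\nu=\log_2(n+1)$.

**Lemma 4.1.** Consider a node of a $D$-closed enumeration tree. Let $G$ be its set of inequalities, and let its subtree have $s$ leaves. Let $\sigma$ be a labelling for which the sets (3.4) are covered on $(A,B)$. Then $[\sigma\le]$ becomes covered after removing a set of measure at most $s^\nu2^{-k}$ from each of $A$ and $B$.

*Proof.* We use induction on $s$. For $s=1$ this is Theorem 3.3.

Otherwise let the two children add $c'\ge0$ and $c\ge0$, and let their subtrees have $s_1$ and $s_2$ leaves respectively, where $s_1\le s_2$. Write $c(x,y)=a(x)-b(y)$. The functions $a$ and $b$ together take at most $|X|+|Y|\le2^n$ values. Number these values in increasing order, starting from zero. Let $a_1(x),\dots,a_n(x)$ and $b_1(y),\dots,b_n(y)$ be the binary digits of the numbers given to $a(x)$ and $b(y)$, most significant first. Then $c(x,y)<0$ exactly when the first string is lexicographically smaller than the second.

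With lexicographic order throughout, define for $0\le j\le n$

$$T_j=\{(x,y)\mid(\sigma(x),a_1(x),\dots,a_j(x))<(\sigma(y),b_1(y),\dots,b_j(y))\}.$$

For $1\le j\le n$ define the labelling

$$\begin{aligned}\sigma_j(x)&=(\sigma(x),a_1(x),\dots,a_{j-1}(x),\,a_j(x)),\\ \sigma_j(y)&=(\sigma(y),b_1(y),\dots,b_{j-1}(y),\,b_j(y)-1).\end{aligned}$$

We always have $a_j(x)\ge b_j(y)-1$, with equality exactly when $a_j(x)<b_j(y)$. Therefore

$$[\sigma_j<]=T_{j-1},\qquad[\sigma_j\le]=T_j,\qquad[\sigma_j=]\subset[\sigma=]\cap[c<0]. \tag{4.1}$$

The set $T_0=[\sigma<]$ is covered. Suppose that $T_{j-1}$ has been covered. We check the hypothesis of the lemma for $\sigma_j$ at the child with $c'\ge0$. By (4.1), $[\sigma_j<]$ is covered, and so is $[\sigma_j=]\cap[g<0]$ for each $g\in G$. The set $[\sigma_j=]\cap[c'<0]$ is empty, since no 0-1 point has both $c<0$ and $c'<0$. So the induction hypothesis covers $T_j$ at a loss of at most $s_1^\nu2^{-k}$.

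After $n$ such steps $T_n$ is covered, and it contains $[\sigma=]\cap[c<0]$. The hypothesis of the lemma now holds for $\sigma$ at the child with $c\ge0$. One more application covers $[\sigma\le]$ at a loss of at most $s_2^\nu2^{-k}$.

The total loss is at most $(ns_1^\nu+s_2^\nu)2^{-k}$. The expression $(s_1+s_2)^\nu-s_2^\nu$ increases with $s_2$, so it is at least $(2^\nu-1)s_1^\nu=ns_1^\nu$. Hence the loss is at most $s^\nu2^{-k}$. $\|$

*Proof of Theorem 2.3.* Take $\delta=10^{-7}$. Since $\log_2n\le3w$, the assumption on $D$ implies (3.3) for large $w$.

Let the tree have $s$ leaves, and suppose that $s^\nu\le2^{k-1}$. Apply Lemma 4.1 at the root, with $\sigma$ constant, $A=X$ and $B=Y$. Its hypothesis holds because $[\sigma<]$ is empty and $[g<0]$ is covered for every constraint $g\ge0$ of (2.2). We find that $X\times Y$ is covered on some $(A',B')$ with $\mu(A'),\mu(B')\ge\frac12$.

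Taking any $y\in B'$, we see that $A'$ is contained in the union of at most $\kappa$ sets $X_e$. Thus $\mu(A')\le\kappa p<\frac12$, a contradiction. It follows that

$$\log_2s>\frac{k-1}{\log_2(n+1)} .$$

Here $k$ is of order $2^{w/32000}$, while $n^\delta\le2^{3\delta w}$. So the right-hand side exceeds $n^\delta$ for large $w$. $\|$

Let us return to the algorithms discussed in the introduction.

**Theorem 4.2.** Let $w$ be a sufficiently large multiple of 9, and let $M=2^{w+3}$, $\rho=w/9$ and $2\le D\le\delta\log_2n$. Consider any procedure for (2.2) which

(i) adds cuts that are $D$-certified for the current region at a level at most $1.1f^*$,

(ii) divides regions in two by arbitrary hyperplanes,

(iii) discards a region $K$ only when $U_D(K)\le1.1f^*$, as happens when $K$ is empty.

If the procedure discards all its regions, then it makes at least $2^{n^\delta}-1$ cuts and divisions in total.

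*Proof.* Lemma 2.1 gives $f^*\le65n/72$, so $1.1f^*<n$. Regard every cut as a division whose eliminated side is a leaf. A run with $s$ cuts and divisions then yields a $D$-closed tree with $s+1$ leaves. $\|$

By Theorem 2.2, this applies to the algorithm of [9] with any tolerance $\varepsilon\le0.1\,\phi_{max}$, where $\phi_{max}$ is the best value found and each improvement of a cut counts as one cut. It applies even when an optimal solution is supplied at the start.

We will next state the consequence for 0-1 programming. An *LS$_+$ refutation* of a system of linear inequalities is a sequence of lines $q\ge0$ with $\deg q\le2$, ending with $-1\ge0$. Each line is one of the following:

- a given inequality or a bound;
- an inequality $\pm(z_{ib}-z_{ib}^2)\ge0$;
- the square of an affine function;
- a nonnegative combination of earlier lines;
- the product of an earlier linear line with $z_{ib}$ or $1-z_{ib}$.

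Lines may be reused any number of times. The system LS omits the squares.

We will also allow *split cuts*, which include the Chvátal–Gomory cuts. Such a cut is a linear inequality valid on both $K\cap\{\pi\le0\}$ and $K\cap\{\pi\ge1\}$. Here $K$ is defined by the given inequalities and the earlier linear lines, and $\pi$ is affine with integer coefficients.

**Theorem 4.3.** Let $w$ be sufficiently large and $2^w<M\le4^w$. Every LS$_+$ refutation of the binary pigeonhole principle, that is, of the constraints of (2.2) with $\rho=1$, has at least $(2^{n^\delta}-1)/2$ lines. This holds with arbitrary real coefficients, and also when split cuts are allowed.

*Proof.* Let $c_1\ge0,\dots,c_s\ge0$ be the linear lines in order, so that $c_s=-1$. Choose $\eta>0$ smaller than every nonzero value of $|c_i|$ at a 0-1 point. For $i=1,\dots,s$, branch into $c_i\ge0$ and $-c_i-\eta\ge0$, and continue from the first child. The last of these first children has an empty region.

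Consider the second child at step $i$. If $c_i$ is a split cut, branch once more on its disjunction. Both resulting regions are empty.

Otherwise we claim that the region $K$ of this child has $U_2(K)<n$. If not, there is an admissible $L$ satisfying (2.4). It is nonnegative on the given inequalities, on squares, on $c_1,\dots,c_{i-1}$, and on the products of these lines with the bounds. By induction along the refutation, it is nonnegative on every line up to and including $c_i$. This contradicts $L(-c_i-\eta)\ge0$.

We have obtained a 2-closed tree with at most $2s+1$ leaves, and Theorem 2.3 applies. $\|$

The restriction on the degree in Theorem 2.3 is necessary for these problems, apart from the constant factor. The argument is the usual sum of squares proof of the pigeonhole principle (see [6]).

**Theorem 4.4.** Under (2.1), $U_{2w+1}(P)<n$. Thus the root alone is a $D$-closed tree for some $D\le2\log_2n+1$.

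*Proof.* Suppose that an admissible $L$ of degree $2w+1$ satisfies (2.4). For every monomial $m$ of degree at most $2w-1$,

$$0\le L(z_{ib}(1-z_{ib})m)\le L(z_{ib}(1-z_{ib}))=0 .$$

So the value of $L$ on a polynomial depends only on the values of that polynomial at 0-1 points.

Let $I_{ih}$ be the product of $w$ bounds which is the indicator of $z_i=h$. Multiplying the constraint for $i,j,h$ by $I_{ih}I_{jh}$ gives $L(I_{ih}I_{jh})\le0$. Hence

$$0\le L\Big(\big(1-\sum_iI_{ih}\big)^2\Big)\le1-\sum_iL(I_{ih}).$$

Since $\sum_hI_{ih}=1$, summation over $h$ gives $M\le2^w$, a contradiction. $\|$

The functional in Lemma 3.1 is an average over actual 0-1 points. Theorem 2.3 therefore remains true if the relaxation is strengthened by requiring $L(q)\ge0$ for every polynomial $q$ of degree at most $D$ which is nonnegative on $\{0,1\}^n$. In particular, all valid inequalities of the Boolean quadric polytope may be added free of charge.

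We have not tried to optimize the constants, and the theorems say nothing about problems of the sizes tested in [9], [16] and [17]. They also do not cover methods which introduce new variables, or which use derived nonlinear inequalities as factors in later products.
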